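# Satisfiability and Finite Satisfiability in Elementary Modal Logics: A Classification by Quantifier Prefix

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary modal logic is basic modal logic over the frames that satisfy a fixed first-order sentence. For a single sentence, one of satisfiability and finite satisfiability can be decidable while the other is not. We show that, for classes of sentences given by a quantifier prefix, the two problems have the same decidability frontier, and we determine it, with and without equality. If the prefix has ∀∀∀ or ∀∃∀ as a subsequence, or has ∀∀∃ and equality is allowed, then some sentence makes both problems undecidable, locally and globally. In all remaining cases every sentence has the finite model property. The worst case of the global problem is then NExpTime-complete if the prefix contains ∀∀∃, and ExpTime-complete otherwise. The main step adapts Goldfarb's method to one explicit ∀∀∃ sentence, which uses only the accessibility relation and a single equality atom.

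## 1 Introduction

Most familiar systems of modal logic arise by restricting the graphs, or *frames*, in which formulas are evaluated. The restriction is often a first-order sentence, such as transitivity, symmetry or confluence. The resulting logic is called *elementary*, and a basic task is to tell from the sentence whether the logic is decidable.

Work on this task has concentrated on universal sentences. Hemaspaandra [7] found one with an undecidable global satisfiability problem. Hemaspaandra and Schnoor [9] obtained undecidability of local satisfiability without equality, and Kieroński, Michaliszyn and Otop [10] reduced the number of variables to three. On the positive side, decidability holds for universal Horn sentences [14] and for universal sentences that imply transitivity [13].

Two results limit what a general theory can achieve. Michaliszyn, Otop and Witkowski [15] showed that global satisfiability can be decidable while its restriction to finite frames is undecidable, and that the opposite can also happen. Michaliszyn [12] showed that decidability of an elementary modal logic is itself undecidable. One therefore has to classify families of sentences, and to do so for both kinds of satisfiability.

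The traditional families of first-order sentences are given by quantifier prefixes, and their classification is the subject of the classical decision problem [2]. Hemaspaandra and Schnoor [8] named arbitrary quantification as one of the main open challenges for elementary modal logics. The classical lower bounds do not settle it. They take the first-order sentence as input, and its matrix may use many predicates. Here the sentence is fixed and mentions only the accessibility relation. The input is a modal formula, which can express neither equality nor the absence of an edge between two particular worlds. Up to equivalence, each prefix offers only finitely many frame conditions.

### 1.1 Our contribution and related work

We classify all prefixes. Each sentence gives *four problems*: local and global satisfiability, over all its frames and over its finite frames. A prefix *contains* a word if that word is a subsequence of it.

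**Theorem 1.** *Let $\Pi$ be a nonempty quantifier prefix. Let $\mathcal C$ consist either of all sentences with prefix $\Pi$ over one binary relation, or of the equality-free ones.*

1. *Suppose that $\Pi$ contains ∀∀∀ or ∀∃∀, or that it contains ∀∀∃ and equality is allowed. Then for some sentence in $\mathcal C$ all four problems are undecidable.*
2. *Otherwise every sentence in $\mathcal C$ has the local and the global finite model property, and its four problems are in NExpTime. Moreover:*
   - *if $\Pi$ contains ∀∀∃, then for some sentence in $\mathcal C$ all four are NExpTime-complete;*
   - *if it does not, then they are always in ExpTime, and for some sentence in $\mathcal C$ the global ones are ExpTime-complete.*

Thus the transfer that fails for single sentences [15] holds for prefix classes.

**Corollary 2.** *For $\mathcal C$ as above, and in both the local and the global setting, the following are equivalent:*

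- *satisfiability is decidable for every sentence in $\mathcal C$;*
- *finite satisfiability is decidable for every sentence in $\mathcal C$;*
- *the two problems coincide for every sentence in $\mathcal C$.*

The corollary uses the standard fact that the two problems are decidable when they coincide, since one is co-r.e. and the other is r.e.

Equality affects decidability exactly for the prefixes $\exists^i\forall\forall\exists^j$ with $j\ge1$. Most of the paper is devoted to the smallest of them.

**Theorem 3.** *There is a sentence $\Gamma$ with prefix ∀∀∃, over one binary relation and with one equality atom, for which all four problems are undecidable.*

The closest earlier result is Goldfarb's theorem that the first-order class ∀∀∃ with equality is undecidable [4]. We borrow his central idea. By a simultaneous induction, elements representing numbers are shown to be unique and pointers to them are shown to be functional, with the help of auxiliary elements that run through pairs of numbers. The new difficulty is that the witness for a pair of worlds must now form one of two fixed triangles with them. We need a system of labels in which these two triangles carry the whole induction, and in which no accidental triangle offers a way out.

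The case ∀∀∀ is due to [10]. The case ∀∃∀ is a variant of the familiar construction of a grid from confluence. Section 3 gives one short proof of both, and Section 4 proves Theorem 3. Section 5 treats the decidable cases, mostly by reduction to classical results.

## 2 Preliminaries

A *frame* is a nonempty set of worlds with a binary relation $R$. Modal formulas are built from propositional variables, Boolean connectives, $\Diamond$ and $\Box$, and have the usual Kripke semantics [1]. We use capital Greek letters for first-order formulas and lower-case ones for modal formulas.

Let $\mathcal K_\Phi$ be the class of frames satisfying $\Phi$. A formula is *locally* (*globally*) satisfiable over $\mathcal K_\Phi$ if, under some valuation on some frame in $\mathcal K_\Phi$, it holds in some world (in all worlds). The sentence $\Phi$ has the local (global) *finite model property* if a finite frame always suffices.

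We write $x\to y$ for $xRy\wedge\neg yRx$ and call this a *one-way* edge. We write $x\leftrightarrow y$ for $xRy\wedge yRx$ and call this a *two-way* edge. Implication is written $\Rightarrow$. Worlds are *adjacent* if there is an edge between them in either direction.

Dummy quantifiers can be inserted into any sentence. A lower bound for one prefix therefore holds for every prefix containing it.

### 2.1 Domino systems and counter machines

A *domino system* is a finite set of pieces with horizontal and vertical matching relations. We use the following facts.

**Theorem 4.**

1. *The domino systems that tile some torus $\mathbb Z_m^2$ are recursively inseparable from those that do not tile $\mathbb N^2$* [6, 2].
2. *Given a domino system and a list of $n\geq 2$ pieces, it is NExpTime-complete to decide whether $\mathbb Z_{2^n}^2$ has a tiling whose first row starts with that list* [2].
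3. *Among deterministic two-counter machines started on zero counters, those that accept are recursively inseparable from those that reject* (by the simulation of Turing machines in [16]).

Our machines have zero tests, never decrement a zero counter, and stop in accepting and rejecting states. By inserting idle transitions, we assume that each state has a *time* in $\mathbb Z_4$, which every transition increases by one. Decrements occur only from even times, and increments only from odd times.

## 3 Undecidable logics without equality

Following [9, 10], we place an irreflexive root above a reflexive grid. Put

$$
\begin{aligned}
\Gamma^{\rm root}&=(xRz\Rightarrow zRz)\wedge(\neg xRx\wedge zRz\Rightarrow xRz),\\
\Gamma_1&=\forall x\forall y\forall z\;\big(\Gamma^{\rm root}\wedge(xRx\wedge x\to y\wedge x\to z\Rightarrow yRz\vee zRy)\big),\\
\Gamma_2&=\forall x\exists y\forall z\;\big(\Gamma^{\rm root}\wedge(xRx\wedge x\to z\Rightarrow zRy)\big).
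\end{aligned}
$$

**Lemma 5.** *All four problems are undecidable for $\Gamma_1$ and for $\Gamma_2$.*

*Proof.* Let $E_2=\{(0,0),(1,0),(0,1)\}$ and $E_1=E_2\cup\{(1,1),(1,-1),(-1,1)\}$. Given a domino system, let $\tau_i$ say the following:

- the current world has exactly one position in $\mathbb Z_3^2$ and exactly one piece;
- the changes of position along its outgoing edges are exactly those in $E_i$;
- edges with change $(1,0)$ or $(0,1)$ respect horizontal or vertical matching, respectively.

We use $\tau_i$ for the global problems, and $s\wedge\Diamond\top\wedge\Box(\neg s\wedge\tau_i)$, with $s$ fresh, for the local ones.

Suppose that the system tiles $\mathbb Z_m^2$. Then $\mathbb Z_{3m}^2$, with edges from $p$ to $p+e$ for $e\in E_i$, satisfies $\Gamma_i$ and carries a global model of $\tau_i$. Adding an irreflexive root that sees all these worlds gives a local model.

Conversely, take a model of either kind over $\mathcal K_{\Gamma_i}$. In the local case its root is irreflexive. By $\Gamma^{\rm root}$, the reflexive worlds form a nonempty set, closed under successors, on which $\tau_i$ holds.

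Let a reflexive $x$ have successors $x_h,x_v$ with changes $(1,0),(0,1)$. Both edges are one-way. Under $\Gamma_2$, the worlds $x_h,x_v$ have a common successor $y$, whose position must be that of $x$ plus $(1,1)$. Under $\Gamma_1$, let $y$ be a successor of $x$ with change $(1,1)$. It is adjacent to $x_h$ and $x_v$, and the positions force $x_hRy$ and $x_vRy$. So every square can be completed. Choosing a first row and a first column and completing squares gives a tiling of $\mathbb N^2$. Theorem 4(1) finishes the proof. ∎

## 4 An undecidable logic with the prefix ∀∀∃

### 4.1 The formula

Let

$$
\begin{aligned}
\Psi_1(x,y,z)&=x\to z\wedge y\to z,\\
\Psi_2(x,y,z)&=(x\leftrightarrow z\wedge y\to z)\vee(zRz\wedge yRz\wedge zRx).
\end{aligned}
$$

The sentence of Theorem 3 is

$$
\begin{aligned}
\Gamma=\forall x\forall y\exists z\;\big(&x\ne y\wedge\neg xRx\wedge\neg yRy\;\Rightarrow\;(xRy\wedge\Psi_1(x,y,z))\\
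&\vee(\neg xRy\wedge\Psi_2(y,x,z))\vee(\neg xRy\wedge\neg yRx\wedge\Psi_2(x,y,z))\big).
\end{aligned}
$$

It makes three demands on distinct irreflexive worlds. An adjacent pair needs a $\Psi_1$-witness. A one-way edge $x\to y$ also needs a witness for $\Psi_2(x,y,z)$. A non-adjacent pair needs a $\Psi_2$-witness in at least one direction.

Reflexive worlds will serve to switch these demands off for selected pairs of labels. The next definition describes what remains.

**Definition 6.** A *triangle system* consists of:

- a finite set $S$ of *sorts*, one of them initial;
- an irreflexive relation $H$ on $S$;
- an irreflexive symmetric relation $A$ on $S$;
- an antisymmetric relation $B$ on $S$, which may contain pairs $(U,U)$;
- a set of *requirements* $(U,X)$, with $U\in S$ and $X\subseteq S$.

A *solution* is a frame with one sort assigned to each world, in which the initial sort occurs and the following hold.

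- **(T0)** The sorts of every edge form a pair in $H$. For each requirement $(U,X)$, every world of sort $U$ has a successor with a sort in $X$.
- **(T1)** If $xRy$ and their sorts form a pair in $A$, then $x\to z$ and $y\to z$ for some $z$.
- **(T2)** If $x\to y$ and their sorts form a pair in $B$, then $x\leftrightarrow z$ and $y\to z$ for some $z$.
- **(T3)** If $x\neq y$ have the same sort $U$ and $(U,U)\in B$, then, possibly after exchanging $x$ and $y$, we have $x\leftrightarrow z$ and $y\to z$ for some $z$.

**Lemma 7.** *From a triangle system one can compute modal formulas $\varphi$ and $\varphi'$ with the following properties over $\mathcal K_\Gamma$. If the system has a finite solution, then $\varphi$ has a finite global model and $\varphi'$ has a finite local model. If $\varphi$ has a global model or $\varphi'$ has a local model, then the system has a solution.*

*Proof.* The labels are the sorts and the following auxiliary labels: $a_{UV}$ for $(U,V)\notin A$, $b_{UV}$ for $(U,V)\notin B$, and $h$. We permit these edges between labels:

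- the edges of $H$;
- from $U$ and from $V$ to $a_{UV}$;
- from $V$ to $b_{UV}$, and from $b_{UV}$ to $U$;
- from each auxiliary label to itself and to $h$;
- from $h$ to every label.

The formula $\varphi$ says that the current world has exactly one label, has only permitted outgoing edges, and meets the requirements. It also demands an $a_{UU}$-successor for sort $U$, an $h$-successor for each auxiliary label, and a successor of the initial sort for $h$. For a fresh $s$, put

$$\varphi'=s\wedge\Diamond h\wedge\bigwedge_{i=1}^{5}\Box^i(\neg s\wedge\varphi).$$

Given a finite solution, add one world for each auxiliary label, and all permitted edges incident to the new worlds. The new worlds are reflexive. The world $a_{UV}$ is a $\Psi_1$-witness, and $b_{UV}$ a $\Psi_2$-witness, for all pairs with sorts $U,V$. Non-adjacent pairs of different sorts have such a witness because $B$ is antisymmetric. Conditions (T1)–(T3) supply all other witnesses. So we obtain a global model of $\varphi$ satisfying $\Gamma$. For $\varphi'$, add an irreflexive root whose only successor is $h$. Then $h$ is a witness for all new pairs.

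Conversely, take a global model of $\varphi$. We claim that the worlds labelled by sorts form a solution. They are irreflexive, include the initial sort, and satisfy (T0). Let $x,y$ have sorts $U,V$. If they are adjacent, then $U\ne V$, and an auxiliary $\Psi_1$-witness must have label $a_{UV}$ or $a_{VU}$. An auxiliary witness for $\Psi_2(x,y,z)$ must have label $b_{UV}$, whichever disjunct it satisfies. Hence the witnesses for the pairs in (T1)–(T3) are labelled by sorts. Being irreflexive, they have the required form.

Finally, let $\varphi'$ hold in $r$, which is then irreflexive. Let $y$ be labelled by a sort and reachable from $r$ in three steps. Then $y\ne r$, and no path of length one or two leads from $y$ to $r$. By $\Gamma$, either $rRy$ or $\Psi_2(y,r,z)$ holds for some $z$. In the latter case $rRz$ and $zRy$. So the worlds with sorts at distance one or two from $r$ include all their own successors with sorts, and the preceding argument applies to them. ∎

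### 4.2 The intended solution

Fix a counter machine. We describe an infinite frame $\mathfrak S$ and read a triangle system off it.

The idea is that a world stores a value $v$ by a one-way edge to a world representing $v$. No condition of Definition 6 says that there is only one such edge. We therefore let each such edge start a *test*, which counts through the smaller values and forces the edges to them to be two-way.

From now on, residues and congruences are modulo 30. A natural number is *large* if it is at least 60, and *small* otherwise. The *class* of $v$ is $(v\bmod30,\min(v,60))$. A world has at most two *registers*, each holding a natural number. The residue and the class of a register are those of its content.

**Worlds.** There are four kinds.

*Numbers.* Each $n\in\mathbb N$ is a world. If $n\ge2$, it has one register, holding $n-2$.

*Machine configurations.* Each state and pair of counter values $c_1,c_2$ give a world. Its two registers hold $(30c_1+5,\,30c_2+15)$ at even times and $(30c_1+10,\,30c_2+20)$ at odd times. A *step* leads from a configuration to the next one. It changes each register by $\pm5$ or $\pm25$.

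*Test configurations.* A *family* is a triple $F=(g,\rho,\sigma)$, where $g\in\mathbb Z_3$, $\rho\in\mathbb Z_{30}$ and $\sigma\in\{\rho+10,\rho+20\}$. We call $\rho$ its residue. Let $a_0\in[0,29]$ be congruent to $\sigma$. For each large $m\equiv\rho$, the *test* $T(F,m)$ is a sequence of new worlds with two registers, holding

$$(a,\;a_0+m-3-a),\qquad a_0\le a\le m-31,\quad a\equiv\sigma\ \text{ or }\ a\equiv\rho-1.$$

They are ordered by increasing $a$, and *steps* join consecutive ones. The *first* configuration holds $(a_0,m-3)$ and the *last* holds $(m-31,a_0+28)$. The *time* of a configuration is its position modulo 4.

*Cells.* Consider a step from $q$ to $q'$ and one of the two registers, changing from $v$ to $v'$. Add new worlds $r_1,\dots,r_l$ with one register each. The cell $r_1$ holds $v+1$ for the first register and $v-1$ for the second. The contents of $r_1,\dots,r_l$, followed by $v'$, form a monotone sequence of consecutive integers. In all cases $4\le l\le26$. Put $r_{l+1}=q'$, and call $q,r_1,\dots,r_l,q'$ the *path* of this register.

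**Generations.** Numbers and machine configurations have *generation* $0\in\mathbb Z_3$. A test configuration has the generation $g$ of its family, and a cell has that of its step.

Suppose that a world of generation $g$ has a large register of residue $\rho$. We assign to this register the family $(g+1,\rho,\sigma)$. Here $\sigma=\rho+20$ if the world has another register with residue in $\{\rho+7,\dots,\rho+11\}$, and $\sigma=\rho+10$ otherwise.

**Edges.**

1. If a register of $u$ holds $v$, there is a *base edge* $u\to v$ and a *top edge* $u\to v+1$. There is also a *lower edge* $u\leftrightarrow j$ for each large $j<v$ with $j\equiv v$. The residues of $v$ and $v+1$ form the *window* of the register. We add $1\to0$, and call all edges $n+1\to n$ *links*.
2. Each step is an edge $q\to q'$. Its cells have $q\leftrightarrow r_1$ for the first register and $q\to r_1$ for the second. For both registers, $q'\to r_1$, and $r_1\to r_i$ and $r_{i+1}\to r_i$ for $2\le i\le l$. All these edges are *internal*.
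3. A one-way *start edge* leads from $m$ to the first configuration of each test $T(F,m)$.
4. Suppose that a register of $u$ holds a large $v$ and is assigned $F$. One-way *guard edges* lead from $u$ to all configurations of the tests $T(F,m)$ with $m\le v$. A guard edge is *reading* if its target has $a\equiv\rho-1$ and $a\ge59$.

**Sorts.** The sort of a number $n$ is $(n\bmod30,\min(n,62))$. The sort of a configuration records its machine state or family, its time, and the classes of its registers. The sort of a cell $r_i$ records the sorts of $q$ and $q'$, the register served, the index $i$, and its own class.

There are finitely many sorts. They determine the classes of all registers and the assigned families. They also determine whether a test configuration is first or last, since $a_0$ and $a_0+28$ are small. Let $H$ be the image of the edge relation on sorts.

**Fact 8.**

1. *The two registers of a configuration have residues at cyclic distance at least 5.*
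2. *Adjacent worlds have no registers of equal residue. They have registers of consecutive residues only along top edges, start edges, edges of paths, and guard edges whose target has $a\equiv\rho-1$. Then there is only one such pair of registers.*
3. *The sorts of two adjacent worlds determine the kind of the edge and its direction, except that base edges and lower edges may have the same sorts. Only lower edges and the edges $q\leftrightarrow r_1$ give pairs that are two-way in $H$.*

*Proof.* The residues in a step are as follows.

| Step | $q$ | The two cells $r_1$ | $q'$ |
|---|---|---|---|
| machine | $5,\ 15$ | $6,\ 14$ | $10,\ 20$ |
| machine | $10,\ 20$ | $11,\ 19$ | $5,\ 15$ |
| test | $\sigma,\ \rho-3$ | $\sigma+1,\ \rho-4$ | $\rho-1,\ \sigma-2$ |
| test | $\rho-1,\ \sigma-2$ | $\rho,\ \sigma-3$ | $\sigma,\ \rho-3$ |

The table gives (1). Together with $l\le26$, it gives (2) for internal edges. A base, lower or top edge from a register of residue $\rho$ ends at a number whose register, if present, has residue $\rho-2$, $\rho-2$ or $\rho-1$, respectively. A start edge joins residue $\rho-2$ to residues $\sigma,\rho-3$. For a guard edge, (1) and the choice of $\sigma$ keep the other register of the source at distance at least 2 from each of $\rho-3,\rho-1,\sigma-2,\sigma$.

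For (3), adjacent numbers have residues differing by 1 for a link, and by 2 for a base or lower edge. A number adjacent to a non-number $u$ either lies in a window of $u$ or is the source of a guard or start edge. If $u$ has family residue $\rho$, such a source has residue $\rho+2$, or has residue $\rho$ and $u$ is first. By the table, neither lies in a window of $u$. Between non-numbers, guard edges increase the generation by one and internal edges preserve it. Internal edges are distinguished by times and by the data recorded in cells. ∎

We can now complete the triangle system.

- The relation $A$ contains, in both orders, the sorts of all adjacent pairs except those of $1\to0$, of base edges of small registers, and of guard edges into last configurations.
- The relation $B$ contains the sorts of steps, of reading guard edges, of the pairs $(j,u)$ for lower edges $u\leftrightarrow j$, and of the pairs $(q,r_1)$ with $q\leftrightarrow r_1$. It also contains $(U,U)$ for each sort $U$ of numbers. It is antisymmetric by Fact 8.
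- We require a top edge for each register, a link from the number 1, and a step from each non-accepting machine configuration. For rejecting states the last requirement cannot be met.
- The initial sort is that of the initial machine configuration.

This system is computable from the machine.

**Lemma 9.** *If the machine accepts, the system has a finite solution.*

*Proof.* Take the configurations and cells of the accepting run, and choose $N$ greater than all their contents. Add the numbers up to $N$ and all tests $T(F,m)$ with $m\le N$, with their cells. The induced subframe of $\mathfrak S$ satisfies (T0). The following table gives witnesses for (T1), all of which lie in this subframe.

| Edge | Witness |
|---|---|
| top edge to $v+1$ | $v$ |
| base or lower edge to a large $m$ | the first configuration of $T(F,m)$, for the assigned $F$ |
| guard edge, target not last | the next configuration |
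| start edge or edge of a path | the greater of the two consecutive contents |
| step | $r_1$ of the second register |
| edge between $r_1$ and $r_{i+1}$, $i\ge2$ | $r_i$ |

For (T2), a step has the cell $r_1$ of its first register as witness, and a reading guard edge has $a+1$. No other one-way edge has its sorts in $B$. For (T3), numbers $x>y$ of the same sort have $y\ge62$, so $x\leftrightarrow y-2$ and $y\to y-2$. ∎

### 4.3 The witnesses

Now fix an arbitrary solution. Through their sorts, its worlds have kinds and registers, and the registers have residues and classes. They do not yet have contents. Edges also get their kinds from sorts. For the ambiguous pairs in Fact 8(3), an edge from a register to a number is a *base edge* if it is one-way, and a *lower edge* if it is two-way.

**Lemma 10.** *There is no edge $n\to u$ where $n$ is a number and $u$ has a register with the residue of $n$. There is no edge $q\to r_1$ with the sorts of an edge $q\leftrightarrow r_1$ of $\mathfrak S$.*

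*Proof.* In the first case let $\rho$ be the residue of $n$. By (T2) there is $z$ with $n\leftrightarrow z$ and $u\to z$. Either $z$ has a register of residue $\rho$, contrary to Fact 8(2), or $z$ is a number of residue $\rho-2$. But an edge from $u$ to a number ends in a window of $u$ or, if $u$ is itself a number, at residue $\rho+4$.

In the second case (T2) gives $z$ with $q\leftrightarrow z$ and $r_1\to z$. If $z$ is a number, it has the residue of a register of $q$, which is outside the window of $r_1$. Otherwise $z$ is a cell of index 1, and two such cells are never adjacent. ∎

Hence every one-way edge has a kind and direction listed in Section 4.2, with one possible exception. An edge $q\leftrightarrow r_1$ may appear as $r_1\to q$. We count this edge as internal too.

**Lemma 11.** *Suppose that $xRy$, $x\to z$ and $y\to z$.*

1. *If $xRy$ is a top edge, then $x\to z$ is a base edge of the same register and $y\to z$ is a link.*
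2. *If it is a base edge of a large register, then $x\to z$ is a guard edge for that register and $y\to z$ is a start edge.*
3. *If it is a guard edge, there are two possibilities. Either $x\to z$ is a guard edge and $y\to z$ is a step, or $x\to z$ is a base edge of the guarded register and $y\to z$ is a top edge of the first register of $y$.*
4. *If it is a start edge or an edge of a path, let $\lambda,\lambda+1$ be the consecutive residues of the two registers concerned. Then $z$ is the target of a top edge of the register of residue $\lambda$, and of a base edge of the other.*
5. *If it is a step, then $z$ has the sort of a cell $r_1$ for its second register. If it joins $r_1$ and $r_{i+1}$ with $i\ge2$, then $z$ has the sort of a corresponding cell $r_i$.*

*Proof.* Suppose first that $z$ is a number. Apart from $1\to0$, one-way edges into numbers end in windows of their sources. By Fact 8(2), we get the conclusions of (1) and (4) and the second possibility in (3). No such $z$ exists in (2) or (5).

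Now let $z$ be a non-number. There are three cases.

*Neither $x$ nor $y$ is a number.* If $xRy$ is a guard edge, then $x,y$ have generations $g,g+1$. The generation of $z$ lies in $\{g,g+1\}\cap\{g+1,g+2\}$. So $x\to z$ is a guard edge, $z$ is a configuration, and $y\to z$ is a step.

If $xRy$ is internal, the two edges into $z$ are both guard edges or both internal. Two guard edges would require registers of equal residue in $x$ and $y$. So all three edges are internal. Times modulo 4 exclude a triangle of steps, and the sort of a cell confines the triangle to the sorts of one step and one path. The list of internal edges now gives (5), and shows that there is no such $z$ for an edge of a path.

*The edge $xRy$ is a base or top edge.* Let its register have residue $\rho$, so that $y$ has residue $\rho$ or $\rho+1$. The edge $y\to z$ is a guard or start edge. Thus $z$ is a test configuration, with family residue $\lambda$, say. Either $y\equiv\lambda+2$, or $y\equiv\lambda$ and $z$ is first. In particular, $\lambda\in\{\rho-2,\dots,\rho+1\}$. Consider the edge $x\to z$.

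- If it is a guard edge, Fact 8(1) gives $\lambda=\rho$. This is conclusion (2).
- If it is a start edge, then $\lambda=\rho+2$, which is impossible.
- If it is internal, then $x$ has the sort of a preceding configuration or of a cell with $z\leftrightarrow r_1$. By the table, no window of $x$ contains $\lambda+2$, and one can contain $\lambda$ only if $z$ is not first. So this too is impossible.

*The world $x$ is a number, and $xRy$ is a guard or start edge.* Let $y$ have family residue $\rho$, so that $x$ has residue $\rho+2$ or $\rho$, respectively. Since $x\to z$, the world $z$ is a test configuration with family residue in $\{\rho-2,\rho,\rho+2\}$. No register of $y$ has such a residue, so $y\to z$ is a step. Then $z$ is not first and has family residue $\rho$. Both edges from $x$ are therefore guard edges, as in (3). ∎

**Lemma 12.** *Suppose that $x\to y$, $x\leftrightarrow z$ and $y\to z$.*

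1. *If $x\to y$ is a step, then $z$ has the sort of a cell $r_1$ for its first register.*
2. *If $x\to y$ is a reading guard edge, then $y\to z$ is a top edge of the first register of $y$.*

*Proof.* For (1), a number $z$ would lie in windows of both $x$ and $y$, contrary to Fact 8(2). The other two-way neighbours of $x$ are cells $r_1$ for its first register, and adjacency to $y$ identifies the step.

For (2), the registers of $y$ have residues $\rho-1$ and $\sigma-2$. A number $z$ has the residue of a register of $x$ or, if $x$ is a number, possibly residue $\rho+4$. Of these only $\rho$ lies in a window of $y$, which gives the conclusion.

It remains to exclude a non-number $z$. If $x$ is a non-number of generation $g$, then $z$ has generation $g$. But non-number successors of $y$ have generation $g+1$ or $g+2$.

If $x$ is a number, then $z$ has a register of residue $\rho+2$. Now work modulo 10, where $\sigma$ and $\rho$ agree. By the table, registers of internal successors of $y$ have residues in $\{\rho-4,\dots,\rho+1\}$. Those of configurations guarded by $y$ have residues in $\{\rho-5,\dots,\rho-1\}$. Neither set contains $\rho+2$. ∎

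**Corollary 13.** *For each step $q\to q'$ of the solution and each of its two registers, there is a path $q,r_1,\dots,r_l,q'$ whose residues change by $\pm1$ exactly as in the corresponding step of $\mathfrak S$.*

*Proof.* Obtain $r_1$ from (T2) and Lemma 12(1) for the first register, and from (T1) and Lemma 11(5) for the second. Repeated use of (T1) and Lemma 11(5) then gives $r_l,r_{l-1},\dots,r_2$. ∎

### 4.4 The undecidability

We now recover the contents of registers. A number has *level* 0 if it has the sort of 0. It has level $j+1$ if it has a link to a number of level $j$. A register has *value* $v$ if it has a base edge to a number of level $v$. We assume neither existence nor uniqueness of levels and values.

Every register has a top edge, and hence a base edge by (T1) and Lemma 11(1). The definitions of sorts and of $H$ give the following.

- A number of level $j$ has the sort of $j$. For $j<62$, the converse also holds.
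- A register with value $v$ has the class of $v$.
- If a register has the class of a small $v$, all its base edges end at level $v$.

**Lemma 14.** *A register that has a value has exactly one base edge.*

*Proof.* We use induction on the value $k$. Assume the statement for all values below $k$. We first draw two consequences.

*Claim 1. Let $j\le k+1$. Every link from a number of level $j$ ends at level $j-1$. If $j\ge2$, the register of such a number has value $j-2$. At most one number has level $j$.*

We use induction on $j$. For $j\le1$, the assertion about links follows from sorts. Let $n$ have level $j\ge2$, through a link to a number of level $j-1$. Lemma 11(1) and the claim for $j-1$ give a base edge from $n$ to a number $c$ of level $j-2$. Since $j-2<k$, this is the only base edge of $n$. By Lemma 11(1), the target of any link from $n$ has a link to $c$, and so has level $j-1$.

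Suppose that $x\neq y$ both have level $j$. By (T3) we may assume that $x\leftrightarrow z$ and $y\to z$. By Lemma 10, $z$ has no register with the residue of $y$. So $x\leftrightarrow z$ is a lower edge of the register of $x$, and $y\to z$ is a base edge. Both $x$ and $y$ have just one base edge, and it ends at the unique number of level $j-2$. This gives $x\to z$, a contradiction.

*Claim 2. If a register has value $v<k$, all its top edges end at level $v+1$. Moreover, let two registers be joined as in Lemma 11(4), and let $0\le v<k-1$. Then the one of residue $\lambda$ has value $v$ if and only if the other has value $v+1$.*

By Lemma 11(1), the target of a top edge has a link to the target of the unique base edge. This proves the first assertion. Applied to the witness $z$ of Lemma 11(4), it also proves the forward implication. Conversely, if the second register has value $v+1<k$, then $z$ has level $v+1$. Lemma 11(1) and Claim 1 give the first register the value $v$.

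By Claim 2 and Corollary 13, a value at either end of a step propagates to the other end with the intended change, provided that the values assigned along the path lie in $[0,k)$. In a test step, these values lie between the two end values.

We turn to the induction step. Let a register of $x$ have base edges to $c$ and $c'$, where $c$ has level $k$. We must show that $c=c'$. If $k$ is small, then $c'$ has level $k$ too, and Claim 1 applies.

Let $k$ be large, and let $(g,\rho,\sigma)$ be the assigned family, so that $k\equiv\rho$. Let $a_0<a_1<\cdots$ list the integers from $a_0$ onwards that are congruent to $\sigma$ or to $\rho-1$. This list contains $k-1$.

Apply (T1) and Lemma 11(2) to $x\to c'$. We get a first configuration $q_0$, with a guard edge $x\to q_0$ and a start edge $c'\to q_0$. Its first register is small and so has value $a_0$.

Suppose that we have found steps $q_0\to\cdots\to q_i$, such that $x\to q_i$ is a guard edge and the first register of $q_i$ has value $a_i\le k-1$.

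If $a_i=k-1$, this guard edge is reading. By (T2), Lemma 12(2) and Claim 2, we have $x\leftrightarrow z$ for a number $z$ of level $k$. By Claim 1, $z=c$, contrary to $x\to c$. So $a_i<k-1$.

*Suppose that $q_i$ is not last.* Apply (T1) and Lemma 11(3). The first possibility extends the sequence by a configuration $q_{i+1}$, whose first register has value $a_{i+1}\le k-1$. The second gives our register of $x$ a base edge to a number of level $a_i+1<k$. Then $c=c'$ by the induction hypothesis.

*Suppose that $q_i$ is last.* Then $a_i\equiv\rho-1$, so $a_i\le k-31$. Its second register is small and has value $a_0+28$. Propagating this value backwards, we find that the second register of $q_0$ has value $a_i+28\le k-3$. By Claim 2 for the start edge, the register of $c'$ has value $a_i+29$. Its top edge, which is a link, ends at level $a_i+30$. So $c'$ has level $m=a_i+31\le k$. If $m=k$, then $c=c'$ by Claim 1. If $m<k$, our register has value $m$, and the induction hypothesis gives $c=c'$.

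The values $a_i$ increase, so the sequence cannot be extended forever. Hence $c=c'$. ∎

*Proof of Theorem 3.* By Lemma 14, Claim 2 holds for every $k$. So in any solution, each machine step changes the values of both registers as intended.

A solution contains a world of the initial sort, whose registers have values 5 and 15. The sort of a machine configuration determines its state and which counters are zero. It therefore determines the next state and the changes of the registers. Following the required steps, we reproduce the run of the machine. That run cannot reject, since no world meets the requirement of a rejecting sort.

Together with Lemmas 7 and 9, this shows two things. If the machine accepts, then $\varphi$ has a finite global model and $\varphi'$ a finite local model over $\mathcal K_\Gamma$. If it rejects, then $\varphi$ has no global model and $\varphi'$ no local model. An algorithm for any of the four problems would contradict Theorem 4(3). ∎

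Lemma 5 and Theorem 3 prove part 1 of Theorem 1.

## 5 Decidable logics

A prefix containing neither ∀∀∀ nor ∀∃∀ has at most two universal quantifiers, and if it has two they are consecutive. Up to dummy quantifiers, three classes remain:

- $\exists^*\forall\forall\exists^*$ without equality;
- $\exists^*\forall\exists^*$ with equality;
- $\exists^*\forall\forall$ with equality.

### 5.1 The decidability

**Lemma 15.** *Every sentence $\Phi$ in these classes has the local and the global finite model property. For fixed $\Phi$, the four problems are in NExpTime in the first class and in ExpTime in the other two.*

*Proof.* Let $\varphi$ be in negation normal form, and introduce a unary predicate $P_\psi$ for each subformula $\psi$. Put

$$R'(u,v)=uRv\wedge\bigwedge_{\Box\psi}\big(P_{\Box\psi}(u)\Rightarrow P_\psi(v)\big).$$

Let $\Sigma$ be the conjunction of:

- $\Phi$, with $R'$ substituted for $R$;
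- the Boolean consistency conditions on the predicates $P_\psi$;
- $\forall x\exists y\,(P_{\Diamond\psi}(x)\Rightarrow R'(x,y)\wedge P_\psi(y))$ for each subformula $\Diamond\psi$;
- $\exists x\,P_\varphi(x)$ in the local case, or $\forall x\,P_\varphi(x)$ in the global case.

A model of $\varphi$ over $\mathcal K_\Phi$ gives a model of $\Sigma$ in which $R'=R$. Conversely, a model of $\Sigma$ gives a model of $\varphi$ over $\mathcal K_\Phi$ on the same universe, with accessibility relation $R'$.

In the first two cases, $\Sigma$ has a prenex form in the same class as $\Phi$. These are the Gödel class and the Ackermann class with equality. Both have the finite model property, and satisfiability for the Gödel class is in NExpTime [3, 2].

In the third case, replace each leading existential variable $c$ by a singleton predicate, and introduce unary predicates for $cRx$ and $xRc$. Then $\Phi$ and $\Sigma$ become two-variable sentences with equality, so the finite model property holds [5]. Lutz, Sattler and Wolter [11] showed that modal logic with converse, identity and Boolean operations on relations expresses all two-variable sentences, and is in ExpTime for a bounded number of relations. Since $\Phi$ is fixed, its translation has constant size. This gives the ExpTime bound.

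For the ExpTime bound in the second case, write $\Sigma$ as $\exists\bar c\,\forall x\bigwedge_j\exists\bar y\,\Theta_j$, with $\bar c$ nonempty and each $\Theta_j$ quantifier-free. The lengths of $\bar c$ and $\bar y$ are bounded in terms of $\Phi$. Try each atomic type of $\bar c$, and start with all its extensions to atomic types of $\bar c,x$. Repeatedly delete a type if, for some $j$, it has no extension to $\bar c,x,\bar y$ that satisfies $\Theta_j$ and realises only undeleted types. Accept if the types with $x$ equal to a member of $\bar c$ all survive.

This takes exponential time. Types realised in a model are never deleted. Conversely, after acceptance we build a model from $\bar c$ by attaching fresh witnesses to each element for each $j$. No conflict arises, because each attachment meets the earlier structure only in $\bar c,x$. ∎

### 5.2 The lower bounds

Global satisfiability over all frames is ExpTime-complete [1], and every nonempty prefix has a valid sentence. The following lemma therefore completes the proof of Theorem 1.

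**Lemma 16.** *All four problems are NExpTime-hard for $\forall x\forall y\exists z\,(xRz\wedge zRy)$.*

*Proof.* Take an instance of Theorem 4(2). A world will be either a *point*, carrying a piece and $2n$ bits of coordinates in $\mathbb Z_{2^n}^2$, or a *mediator*. A mediator is labelled by a piece $d$ or by a pair $(i,b)$, with $1\le i\le2n$ and $b\in\{0,1\}$. A modal formula $\lambda$ of polynomial size says the following.

- Each point sees points with the coordinates of its right and upper neighbours, and no other points. Their pieces match its own. The lowest coordinate bits distinguish the two directions.
- A point may see $(i,b)$ only if its bit $i$ is $b$. It may be seen by $(i,b)$ only if its bit $i$ is $1-b$.
- A point adjacent to a mediator $d$ carries the piece $d$.
- Points at the start of the first row carry the prescribed pieces.
- Some point is reachable in two steps.

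In a global model, let $x,y$ be points with equal coordinates, and take $z$ with $xRz$ and $zRy$. Since $n\ge2$, the world $z$ is not a point. It cannot be labelled $(i,b)$ either. So it is labelled by a piece, which both $x$ and $y$ carry. All coordinates occur, and we obtain a tiling.

Conversely, add to a tiled torus one mediator for each label, with all permitted edges. Points with different coordinates are joined through some $(i,b)$. Every other pair is joined through a mediator $d$, since all mediators see one another. This gives a finite global model.

In frames of this class, $\lambda$ holds globally exactly when $\Box\Box\lambda$ holds locally. ∎

## 6 Conclusion and future work

Quantifier prefixes divide elementary modal logics sharply. Either every sentence with the prefix has the finite model property, or one such sentence makes all four problems undecidable. In particular, the separations of [15] can occur only within the classes in part 1 of Theorem 1. We do not know whether they occur in the smallest class that needs equality.

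*Question 1.* Is there a sentence with prefix ∀∀∃ for which exactly one of satisfiability and finite satisfiability is decidable?

The decidability theorem for universal Horn sentences [14] does not survive a single existential quantifier.

**Proposition 17.** *Global satisfiability and finite global satisfiability are undecidable for the Horn sentence $\forall x\exists y\forall z\,(xRz\Rightarrow zRy)$.*

*Proof.* Repeat the global part of the argument for $\Gamma_2$ in Lemma 5, with $\{(1,0),(0,1)\}$ in place of $E_2$. Every world now completes its squares, so reflexivity is not needed. ∎

The frontier for Horn sentences is nevertheless different from ours, since ∀∀∀ lies on its decidable side.

*Question 2.* For which prefixes does every Horn sentence define a decidable modal logic?

In the ExpTime cases, we have given matching lower bounds only for the global problems.

*Question 3.* For which of these prefixes is local satisfiability always in PSpace?

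## References

[1] P. Blackburn, M. de Rijke, Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

[2] E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.

[3] K. Gödel. Zum Entscheidungsproblem des logischen Funktionenkalküls. *Monatshefte für Mathematik und Physik* 40, 1933.

[4] W. Goldfarb. The unsolvability of the Gödel class with identity. *Journal of Symbolic Logic* 49(4), 1984.

[5] E. Grädel, P. Kolaitis, M. Vardi. On the decision problem for two-variable first-order logic. *Bulletin of Symbolic Logic* 3(1), 1997.

[6] Y. Gurevich, I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal* 13, 1972.

[7] E. Hemaspaandra. The price of universality. *Notre Dame Journal of Formal Logic* 37(2), 1996.

[8] E. Hemaspaandra, H. Schnoor. On the complexity of elementary modal logics. STACS 2008. arXiv:0802.1884.

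[9] E. Hemaspaandra, H. Schnoor. A simplest undecidable modal logic. arXiv:1105.0845, 2011.

[10] E. Kieroński, J. Michaliszyn, J. Otop. Modal logics definable by universal three-variable formulas. FSTTCS 2011.

[11] C. Lutz, U. Sattler, F. Wolter. Modal logic and the two-variable fragment. CSL 2001.

[12] J. Michaliszyn. Decidability of elementary modal logics is undecidable. arXiv:2611.11199, 2026.

[13] J. Michaliszyn, J. Otop. Elementary modal logics over transitive structures. CSL 2013.

[14] J. Michaliszyn, J. Otop, E. Kieroński. On the decidability of elementary modal logics. *ACM Transactions on Computational Logic* 17(1), 2015.

[15] J. Michaliszyn, J. Otop, P. Witkowski. Satisfiability vs. finite satisfiability in elementary modal logics. GandALF 2012. arXiv:1210.2481.

[16] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
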